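\documentclass[10pt,reqno]{amsart}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\tr}{\mathsf T}
\newcommand{\sa}{\equiv_{\mathrm{sa}}}

\begin{document}
\title[From Optimal Actions to Shaping Subspaces]
{From Optimal Actions to Shaping Subspaces\\
A Short Proof of the Classification of Transition Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Batra~\cite{batra2026} classified the transition kernels of a finite
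discounted Markov decision process that share their optimal actions for all
state--action rewards. We give a short proof of the full theorem. The Bellman
equation splits a reward, in exactly one way, into a shaping term and a
remainder. The shaping term lies in a subspace determined by the kernel. The
remainder is the advantage, and it lies in a set that does not depend on the
kernel. Optimal actions therefore reveal the subspace and nothing else, and
the matrix in the classification is a change of basis.

The proof needs no resolvents and no facts about optimal policies. It also
shows that every equivalence class is a convex polytope.
\end{abstract}

\maketitle

\section{Introduction}

Some rewards leave an agent indifferent: whatever it does is optimal. Which
rewards have this property depends on the dynamics. This paper shows that
they form a vector space which holds everything that optimal actions can say
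about the dynamics. Comparing two models then amounts to comparing two
subspaces.

Let \(P\) and \(Q\) be transition kernels on \(n\) states, with discount
factor \(\gamma\). The main theorem of Batra~\cite[Theorem~3.4]{batra2026}
states that their optimal actions agree for all rewards \(r(s,a)\) if and only
if
\begin{equation}
Q_{s,a}=\Bigl(P_{s,a}+\tfrac1\gamma e_s^{\tr}(L-I)\Bigr)L^{-1}
\qquad\text{for all }(s,a),
\label{eq:Phi}
\end{equation}
where \(L\) is invertible and \(L\one=\one\). It also states that this is
equivalent to agreement of all policy advantages, that \(L\) is unique, and
that \(L\) carries values under \(P\) to values under \(Q\). Batra's proof,
the only earlier one we know, works through the deterministic policies. It
builds \(L\) from the resolvent of one policy, checks it against all the
others, and returns to optimal actions by a criterion for policy optimality.

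We derive all of these statements from one decomposition,
\[
r=B_Pv+g,
\]
where \(B_P\) is the matrix with rows \(e_s^{\tr}-\gamma P_{s,a}\). It works
like division with remainder: the quotient \(v\) is the value and the
remainder \(g\) is the advantage. Kernels with the same optimal actions have
the same rewards with remainder zero, so \(B_P\) and \(B_Q\) have the same
column space. Conversely, equal column spaces give equal remainders for every
reward. Formula \eqref{eq:Phi} is the change of basis \(B_P=B_QL\), written
row by row.

The proof consists of Lemma~\ref{lem:division} and Theorem~\ref{thm:main}.
The later results are consequences. Section~\ref{sec:geometry} describes the
equivalence classes globally, and Appendix~\ref{app:supplementary} shows that
much smaller sets of rewards give the same classification.

The ingredients have the following history. Testing with rewards that make
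every action optimal, and substituting \(Lv\) for \(v\), both come from
Batra~\cite[Lemmas~3.1 and~3.3]{batra2026}. The column space of \(B_P\)
consists of the expected potential-shaping rewards of Ng et al.~\cite{ng1999}.
For a fixed kernel, the decomposition is also known. Mustafin et
al.~\cite{mustafin2025} normalize a reward to its optimal advantage, and
Baroncini et al.~\cite[Theorems~10 and~12]{baroncini2026} prove that each
shaping class has a unique normal member and describe the set of normal
rewards. Skalse et al.~\cite{skalse2024} obtain a canonical reward from the
value of a fixed policy. In the language of linear programming, advantages are
reduced costs, and it is familiar that these survive an invertible
recombination of the equality constraints. Work on reward identification
compares the shaping subspaces of two
kernels~\cite{cao2021,rolland2022,schlaginhaufen2024}, chiefly to decide when
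they share only the constants. Our contribution is to observe that uniqueness
of the decomposition, applied to two kernels, proves the whole classification.
No result from these papers is assumed below.

\section{Discounted Markov decision processes}

\subsection{Values and advantages}

We keep the notation of~\cite{batra2026}. The states are
\(S=\{1,\ldots,n\}\), each state \(s\) has a finite nonempty action set
\(A(s)\), and \(E\) is the set of pairs \((s,a)\) with \(a\in A(s)\). A kernel
\(P\) is an \(E\times S\) matrix whose rows \(P_{s,a}\) are probability
vectors, and a reward is a vector \(r\in\R^E\). Policies \(\pi\) are
deterministic and stationary, and \(P^\pi\) is the square matrix with rows
\(P_{s,\pi(s)}\). The standard basis of \(\R^n\) is \(e_1,\ldots,e_n\), and
\(\one\) is an all-ones vector of the appropriate length.

The discount factor \(\gamma\in(0,1)\) is fixed throughout. The policy value
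\(V^\pi_{P,r}\) and the optimal value \(V^*_{P,r}\) are the respective
solutions \(v\in\R^n\) of the Bellman equations~\cite{puterman1994}
\begin{align}
v(s)&=r(s,\pi(s))+\gamma P_{s,\pi(s)}v
&&(s\in S),
\label{eq:bellman-policy}\\
v(s)&=\max_{a\in A(s)}\{r(s,a)+\gamma P_{s,a}v\}
&&(s\in S).
\label{eq:bellman-optimal}
\end{align}
Each equation has exactly one solution, because its right-hand side is a
\(\gamma\)-contraction in the maximum norm. This is the only fact about Markov
decision processes that we use.

From now on, \(\sigma\) stands for either a policy \(\pi\) or the symbol
\(*\). The corresponding advantage is
\[
A^\sigma_{P,r}(s,a):=r(s,a)+\gamma P_{s,a}V^\sigma_{P,r}-V^\sigma_{P,r}(s).
\]

\subsection{Equivalence of kernels}

An action is optimal when it attains the maximum in
\eqref{eq:bellman-optimal}. The optimal actions at \(s\) thus form the set
\begin{equation}
\Opt_{P,r}(s)=\{a\in A(s):A^*_{P,r}(s,a)=0\}.
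\label{eq:opt}
\end{equation}

\begin{definition}
For kernels with common states and action sets, \(P\sa Q\) means that
\(\Opt_{P,r}(s)=\Opt_{Q,r}(s)\) for all \(r\in\R^E\) and \(s\in S\). The
equivalence class of \(P\) is denoted by \([P]_{\mathrm{sa}}\).
\end{definition}

\section{State--action rewards}

Let \(B_P\) be the \(E\times S\) matrix with rows
\(e_s^{\tr}-\gamma P_{s,a}\), so that
\[
(B_Pv)(s,a)=v(s)-\gamma P_{s,a}v.
\]
Its column space \(W_P\subseteq\R^E\) is the \emph{shaping subspace} of \(P\).
The permitted remainders are
\[
N^\pi:=\{g\in\R^E:g(s,\pi(s))=0\text{ for all }s\},
\qquad
N^*:=\Bigl\{g\in\R^E:\max_{a\in A(s)}g(s,a)=0\text{ for all }s\Bigr\}.
\]
These sets contain \(0\), and they do not depend on the kernel.

\begin{lemma}
\label{lem:division}
For each \(\sigma\), every reward has exactly one decomposition
\[
r=B_Pv+g,\qquad v\in\R^n,\quad g\in N^\sigma,
\]
namely \(v=V^\sigma_{P,r}\) and \(g=A^\sigma_{P,r}\). In particular, \(B_P\)
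is injective and
\begin{equation}
W_P=\{r:A^\sigma_{P,r}=0\}.
\label{eq:zero-remainder}
\end{equation}
\end{lemma}

\begin{proof}
The condition \(r-B_Pv\in N^\sigma\) is the Bellman equation
\eqref{eq:bellman-policy} or \eqref{eq:bellman-optimal}, with \(v(s)\)
subtracted from both sides. This proves the first claim. Since
\(0\in N^\sigma\), it follows that \(r=B_Pv\) if and only if
\(V^\sigma_{P,r}=v\) and \(A^\sigma_{P,r}=0\), which gives the rest.
\end{proof}

The following is Batra's theorem, with condition \textup{(iv)} added.

\begin{theorem}
\label{thm:main}
For kernels \(P\) and \(Q\) with common states, action sets and discount
factor, these four conditions are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(P\sa Q\);
\item \(A^\pi_{Q,r}=A^\pi_{P,r}\) for all policies \(\pi\) and rewards \(r\);
\item \eqref{eq:Phi} holds for some invertible matrix \(L\) with
\(L\one=\one\);
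\item \(W_P=W_Q\).
\end{enumerate}
In that case \(L\) is unique, and for all \(\pi\) and \(r\),
\begin{equation}
(I-\gamma Q^\pi)L=I-\gamma P^\pi,
\qquad
V^\pi_{Q,r}=LV^\pi_{P,r},
\qquad
V^*_{Q,r}=LV^*_{P,r}.
\label{eq:identities}
\end{equation}
\end{theorem}

\begin{proof}
For invertible \(L\), multiplying \eqref{eq:Phi} on the right by \(\gamma L\)
and rearranging gives the equivalent form
\((e_s^{\tr}-\gamma Q_{s,a})L=e_s^{\tr}-\gamma P_{s,a}\), that is,
\begin{equation}
B_QL=B_P.
\label{eq:basis-change}
\end{equation}

\emph{Each of \textup{(i)} and \textup{(ii)} implies \textup{(iv)}.}
By \eqref{eq:zero-remainder} with \(\sigma=*\), the space \(W_P\) consists of
the rewards that make every action optimal. By \eqref{eq:zero-remainder} with
\(\sigma=\pi\), it consists of the rewards whose advantage for \(\pi\)
vanishes. The same descriptions apply to \(W_Q\).

\emph{\textup{(iv)} implies \textup{(iii)}.}
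The columns of \(B_P\) and those of \(B_Q\) are two bases of one space. Hence
\eqref{eq:basis-change} holds for exactly one \(L\), which is invertible. Also
\(B_QL\one=B_P\one=(1-\gamma)\one=B_Q\one\), so \(L\one=\one\).

\emph{\textup{(iii)} implies \textup{(i)}, \textup{(ii)} and
\eqref{eq:identities}.}
For every \(r\) and \(\sigma\),
\[
r=B_PV^\sigma_{P,r}+A^\sigma_{P,r}
 =B_Q\bigl(LV^\sigma_{P,r}\bigr)+A^\sigma_{P,r},
\qquad A^\sigma_{P,r}\in N^\sigma.
\]
The decomposition under \(Q\) is unique, so
\(V^\sigma_{Q,r}=LV^\sigma_{P,r}\) and \(A^\sigma_{Q,r}=A^\sigma_{P,r}\). This
gives both value identities, \textup{(ii)} when \(\sigma=\pi\), and
\textup{(i)} when \(\sigma=*\). The remaining identity consists of the rows
\((s,\pi(s))\) of \eqref{eq:basis-change}.
\end{proof}

Both subspaces in \textup{(iv)} have dimension \(n\), so an inclusion in
either direction is enough. Equivalently, \(P\sa Q\) if and only if the block
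matrix \((B_P\ \ B_Q)\) has rank \(n\).

\begin{remark}
Three parts of the argument in~\cite{batra2026} are no longer needed. The
first is the proof of Lemma~3.2 there, which passes from optimal actions to
optimal policies, evaluates every policy, defines \(L\) through a resolvent,
and shows that it serves for all policies. A change of basis involves no
policy, so there is no consistency to check. The second is the passage from
\textup{(ii)} to \textup{(i)}, which extends an optimal action to an optimal
policy and uses the fact that a policy with no positive advantage is optimal.
Here the optimal actions are read directly from the remainder. The third is
the separate verification for \(V^*\), which is now the case \(\sigma=*\) of
the same line that treats \(V^\pi\).
\end{remark}

\subsection{Global geometry of the equivalence class}
\label{sec:geometry}

Batra~\cite[Proposition~3.6]{batra2026} shows that \([P]_{\mathrm{sa}}\) is a
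smooth manifold of dimension \(n(n-1)\) near a strictly positive \(P\), and
computes its tangent space. Condition \textup{(iv)} shows, without
differentiation, that the whole class is flat.

\begin{proposition}
\label{prop:polytope}
The class \([P]_{\mathrm{sa}}\) is the convex polytope of entrywise
nonnegative matrices in the affine space
\[
\Bigl\{P+\tfrac1\gamma B_PH:H\in\R^{n\times n},\ H\one=0\Bigr\}.
\]
This space has dimension \(n(n-1)\). If \(P\) is strictly positive, the class
contains a neighbourhood of \(P\) in it.
\end{proposition}

\begin{proof}
Every kernel \(Q\) satisfies \(\gamma(Q-P)=B_P-B_Q\). Hence
\(W_Q\subseteq W_P\) if and only if \(\gamma(Q-P)=B_PH\) for some \(H\).
Because \(B_P\) is injective, the rows of \(P+\frac1\gamma B_PH\) sum to one
exactly when \(H\one=0\), and distinct matrices \(H\) give distinct points.
The dimension is therefore \(n^2-n\). The last claim holds because strict
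positivity is an open condition.
\end{proof}

\begin{example}
When \(n=2\), the space \(W_P\) is spanned by \(\one\) and the first column
\(f_P\) of \(B_P\). Thus \(P\sa Q\) if and only if
\(f_Q=\alpha f_P+\beta\one\) for some scalars \(\alpha,\beta\).
In~\cite[Example~3.9]{batra2026}, each state has two actions and
\(\gamma=4/5\). The probabilities of moving to the first state are
\((13,7,11,5)/20\) under \(P\) and \((23,11,24,12)/36\) under \(Q\), with the
actions of the first state listed first. Then
\[
f_P=\tfrac1{25}(12,18,-11,-5)^{\tr},
\qquad
f_Q=\tfrac1{45}(22,34,-24,-12)^{\tr}=\tfrac{10}9f_P-\tfrac2{45}\one,
\]
so these kernels are equivalent.
\end{example}

\section{Limitations and open problems}

\subsection*{Other reward classes}

Batra also treats rewards \(r(s)\) and \(r(s,a,s')\), and we do not reprove
those results. Our argument does not carry over to state rewards, since the
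only state rewards in \(W_P\) may be the constants.

\subsection*{Unknown kernels and inexact data}

The finite test in Proposition~\ref{prop:finite} uses rewards that depend on
\(P\), and it relies on exact ties. It verifies a proposed class but does not
find an unknown one. It would be useful to know how well approximately optimal
actions locate \(W_P\), for instance in terms of the principal angles used
in~\cite{schlaginhaufen2024}.

\section{Conclusion}

A transition kernel supplies a subspace of rewards together with a basis for
it. Advantages and optimal actions depend only on the subspace, and they
determine it. Values are coordinates in the basis. The ambiguity found by
Batra is the freedom to choose a different basis that still comes from a
transition kernel.

\appendix

\section{Supplementary results}
\label{app:supplementary}

\subsection{One policy without ties suffices}

Batra~\cite[Corollary~A.2]{batra2026} proves that \(P\sa Q\) provided every
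policy is uniquely optimal for the same rewards under both kernels. One policy
and one implication are already enough.

\begin{proposition}
\label{prop:one-policy}
Fix a policy \(\pi\). Suppose that every reward with
\(\Opt_{P,r}(s)=\{\pi(s)\}\) for all \(s\) also has
\(\pi(s)\in\Opt_{Q,r}(s)\) for all \(s\). Then \(P\sa Q\).
\end{proposition}

\begin{proof}
Let \(h(s,a)\) be \(0\) if \(a=\pi(s)\) and \(-1\) otherwise, so that
\(h\in N^*\cap N^\pi\). Take \(w\in W_P\), and use Lemma~\ref{lem:division} to
write \(w=B_Qu+g\) with \(g\in N^\pi\). For \(t\in\R\), the reward \(r=tw+h\)
has \(A^*_{P,r}=h\), so the hypothesis gives \(A^*_{Q,r}\in N^\pi\). Now
\[
r=B_QV^*_{Q,r}+A^*_{Q,r}=B_Q(tu)+(tg+h)
\]
are two decompositions with remainder in \(N^\pi\). Therefore
\(tg+h=A^*_{Q,r}\le0\). As \(t\) is arbitrary, \(g=0\). Hence
\(W_P\subseteq W_Q\), and Theorem~\ref{thm:main} applies.
\end{proof}

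\subsection{Finitely many rewards suffice}

Say that a set of rewards \emph{certifies} \(P\) if every kernel with the same
optimal-action sets as \(P\) on those rewards lies in \([P]_{\mathrm{sa}}\).
The lower bound below uses an idea from work on value
equivalence~\cite{grimm2020,letcher2026}: a transition row can be moved in any
direction that the relevant values do not detect.

\begin{proposition}
\label{prop:finite}
The \(n-1\) rewards \(B_Pe_1,\ldots,B_Pe_{n-1}\) certify \(P\). If \(P\) is
strictly positive and some state has at least two actions, then no set of
fewer than \(n-1\) rewards does.
\end{proposition}

\begin{proof}
These rewards make every action optimal under \(P\). If they do so under
\(Q\), they lie in \(W_Q\) by \eqref{eq:zero-remainder}. So does
\(B_P\one=B_Q\one\), and together these \(n\) vectors span \(W_P\). Thus
\(W_P\subseteq W_Q\) and \(P\sa Q\).

For the second claim, take rewards \(r_1,\ldots,r_k\) with \(k\le n-2\), and
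put \(v_i=V^*_{P,r_i}\). There is a nonzero row vector \(d\) with \(d\one=0\)
and \(dv_i=0\) for all \(i\). Choose \((s,a)\) with \(|A(s)|\ge2\), and form a
kernel \(Q\ne P\) by adding a small multiple of \(d\) to the row \(P_{s,a}\).
Then \(B_Qv_i=B_Pv_i\), so Lemma~\ref{lem:division} gives
\(A^*_{Q,r_i}=A^*_{P,r_i}\), and the optimal actions agree for each \(r_i\).
A policy with \(\pi(s)\ne a\) has \(Q^\pi=P^\pi\), and \(I-\gamma P^\pi\) is
invertible because \eqref{eq:bellman-policy} has a unique solution. If
\(P\sa Q\), then \eqref{eq:identities} would force \(L=I\) and hence \(Q=P\),
a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{batra2026}
N. Batra.
\newblock From optimal actions to world models: Identifiability of transition
kernels in discounted MDPs.
\newblock arXiv:2608.07301, 2026.

\bibitem{ng1999}
A. Y. Ng, D. Harada, and S. Russell.
\newblock Policy invariance under reward transformations: Theory and
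application to reward shaping.
\newblock In \emph{International Conference on Machine Learning}, pages
278--287, 1999.

\bibitem{mustafin2025}
A. Mustafin, A. Pakharev, A. Olshevsky, and I. C. Paschalidis.
\newblock MDP geometry, normalization and reward balancing solvers.
\newblock In \emph{International Conference on Artificial Intelligence and
Statistics}, 2025. arXiv:2407.06712.

\bibitem{baroncini2026}
S. Baroncini, B. Gharesifard, and G. Notarstefano.
\newblock On reward-balancing methods for reinforcement learning.
\newblock arXiv:2604.20433, 2026.

\bibitem{skalse2024}
J. Skalse, L. Farnik, S. R. Motwani, E. Jenner, A. Gleave, and A. Abate.
\newblock STARC: A general framework for quantifying differences between
reward functions.
\newblock In \emph{International Conference on Learning Representations},
2024. arXiv:2309.15257.

\bibitem{cao2021}
H. Cao, S. N. Cohen, and L. Szpruch.
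\newblock Identifiability in inverse reinforcement learning.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2021.
arXiv:2106.03498.

\bibitem{rolland2022}
P. Rolland, L. Viano, N. Sch\"urhoff, B. Nikolov, and V. Cevher.
\newblock Identifiability and generalizability from multiple experts in
inverse reinforcement learning.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2022.
arXiv:2209.10974.

\bibitem{schlaginhaufen2024}
A. Schlaginhaufen and M. Kamgarpour.
\newblock Towards the transferability of rewards recovered via regularized
inverse reinforcement learning.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2024.
arXiv:2406.01793.

\bibitem{puterman1994}
M. L. Puterman.
\newblock \emph{Markov Decision Processes: Discrete Stochastic Dynamic
Programming}.
\newblock Wiley, 1994.

\bibitem{grimm2020}
C. Grimm, A. Barreto, S. Singh, and D. Silver.
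\newblock The value equivalence principle for model-based reinforcement
learning.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{letcher2026}
A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster, and
O. Richardson.
\newblock Inverting the Bellman equation: From \(Q\)-values to world models.
\newblock arXiv:2606.21173, 2026.

\end{thebibliography}
\end{document}
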